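# Exactness of Clique Bounds for the Facility Location Problem with Clients' Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the facility location problem considered here, every client goes to the best open facility in its own strict ranking. We ask for which rankings the bounds given by clique inequalities have no integrality gap, whatever the costs. A subfamily of these inequalities, called chain inequalities, is introduced. Three facilities form a critical triple if each of them is ranked below the other two by some client. It is proved that, with the chain inequalities added, integrality of the opening variables in a set $F$ suffices for all costs if and only if $F$ meets every critical triple. In particular, the resulting linear system describes the convex hull exactly when there is no critical triple, that is, for Arrow single-peaked preferences. The conflict graph is then perfect, and separation takes polynomial time. This case includes any two clients, as well as closest assignment on a tree with a common tie-breaking order. For connected preference domains, the same criterion determines when the bound given by all cliques is exact on every instance.

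**Keywords:** facility location, clients' preferences, clique inequalities, perfect graphs, single-peaked preferences.

## INTRODUCTION

In location problems with clients' preferences, a firm opens facilities and pays for serving the clients, while each client selects its own supplier. The client's choice need not be the cheapest one for the firm. The model goes back to [1] (see also [2]) and is NP-hard.

Valid inequalities for it were obtained in [1, 3]. Vasil'ev, Klimentova, and Kochetov [4] added inequalities derived from the problem on a pair of matrices and from a set packing relaxation. They arranged the resulting bounds $LB_1,\dots,LB_8$ in a hierarchy whose top element is a clique bound. Computations and further facets followed in [5, 6]. Inequalities linking two clients are also used in assortment optimization [7, 8]. These works compare relaxations with one another. Here we ask when such a hierarchy reaches the optimum.

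The closest results known to us are of three kinds.

- For one client, the basic formulation is integral [9].
- If the costs do not decrease along the rankings, the linear relaxation is exact on trees and, more generally, for totally balanced matrices [10, 11].
- Pseudo-Boolean functions whose monomials form a totally balanced ($\beta$-acyclic) hypergraph can be minimized in polynomial time [12], and their polytopes have extended formulations of polynomial size [13, 14].

By Lemma 1 below, the results in the last item apply to Arrow single-peaked preferences. Polynomial solvability of that case is therefore not claimed as new.

We allow arbitrary costs and work in the original variables. For every profile of strict rankings, we determine which opening variables must stay integer once the chain inequalities are added. None has to stay integer precisely when the profile is Arrow single-peaked. In that case we obtain a complete description of the polyhedron by inequalities with 0–1 coefficients. The bound $LB_8$ is not sufficient even for single-peaked rankings.

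Our main lemma eliminates nest points, as in [12–14]. Its new feature is that the elimination preserves clique inequalities. Perfect conflict graphs of partial assignments have been studied before for graphical models [15].

Section 1 fixes the notation, and Section 2 introduces the chain inequalities. The criterion is proved in Section 3. Section 4 treats the family of all cliques and location on networks.

## 1. STATEMENT OF THE PROBLEM

Let $I=\{1,\dots,m\}$ be the facilities and $J=\{1,\dots,n\}$ the clients. Opening facility $i$ costs $f_i\ge0$, and serving client $j$ from it costs $c_{ij}\ge0$. Client $j$ has a strict ranking $\succ_j$ of $I$, and the list of these rankings is the *profile*. As in [4], put
$$S_{ij}=\{k: k\succ_j i\},\qquad T_{ij}=\{k: i\succ_j k\}.$$
The sets $S_{ij}\cup\{i\}$ are called *prefixes*.

A nonempty set $Y\subseteq I$ of open facilities determines a 0–1 point $(x,y)$. Here $y_i=1$ means that $i\in Y$, and $x_{ij}=1$ means that $i$ is the best element of $Y$ for $j$. The problem is to find
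$$\mathrm{Opt}=\min\ \sum_{i\in I}\sum_{j\in J}c_{ij}x_{ij}+\sum_{i\in I}f_iy_i \tag{1}$$
over the 0–1 points satisfying
$$\sum_{i\in I}x_{ij}=1,\quad j\in J, \tag{2}$$
$$0\le x_{ij}\le y_i\le 1,\quad i\in I,\ j\in J, \tag{3}$$
$$y_i+\sum_{k\in T_{ij}}x_{kj}\le1,\quad i\in I,\ j\in J. \tag{4}$$
The convex hull of these points is denoted by $P_c$.

**Definition 1.** A set of three facilities is a *critical triple* if each of them is the last of the three for some client.

Profiles without critical triples are known in social choice as *Arrow single-peaked* (see [16]). They include all profiles with two clients. They also include the single-peaked profiles, whose prefixes are intervals of a common axis: there, the middle one of three facilities is never last. The connection with matrices without triangles is known (see [17] and the references therein). We need it in the following form.

**Lemma 1.** *Let $X\subseteq I$ contain no critical triple, and let $v$ be the last element of $X$ for some client. Then the sets $P\cap X$, where $P$ is a prefix containing $v$, are totally ordered by inclusion.*

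**Proof.** Otherwise, there are $a,b\in X$ such that one prefix contains $v,a$ but not $b$, and another contains $v,b$ but not $a$. The corresponding clients rank $b$ and $a$, respectively, last in $\{v,a,b\}$. Some client also ranks $v$ last, so this triple is critical. ∎

## 2. STRENGTHENING THE FORMULATION

### 2.1. Known Valid Inequalities

The following two families come from [3]. For $i\in I$ and $j_1,\dots,j_s\in J$,
$$y_i+\sum_{t=1}^s\sum_{k\in U_t}x_{kj_t}\le1,\qquad U_t=T_{ij_t}\cap\bigcap_{q<t}S_{ij_q}, \tag{5}$$
$$x_{ij_1}\le x_{ij_2}\quad\text{if } S_{ij_2}\subseteq S_{ij_1}. \tag{6}$$
Together with (2) and (3), they give the bound $LB_4$.

The inequalities obtained in [4] from the problem on a pair of matrices are
$$\sum_{k\in T_{ij_1}}x_{kj_1}+\sum_{k\notin T_{ij_1}}x_{kj_2}\le1,\qquad j_1\ne j_2. \tag{7}$$
They are imposed when the facility following $i$ in the ranking of $j_1$ has a strictly smaller service cost for $j_1$ than $i$ has. Together with (2)–(4), they give $LB_6$.

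Put $y_i'=1-y_i$. Let $G_8$ be the graph in which two variables are adjacent if they occur together in (2), (4), (5) with $s=2$, (7), or $x_{ij}+y_i'\le1$. The bound $LB_8$ is given by (2), (3), (6), and the clique inequalities of $G_8$. It dominates all the other bounds in [4].

### 2.2. Chain Inequalities

To treat $x$ and $y$ uniformly, put $J_0=J\cup\{0\}$, $x_{i0}=y_i$, and $S_{i0}=\varnothing$.

For a finite set $X$ and disjoint $A,B\subseteq X$, the *subcube*
$$C(A,B)=\{Y\subseteq X: A\subseteq Y,\ B\cap Y=\varnothing\}$$
has *support* $A\cup B$. With $X=I$, the variable $x_{ij}$ is the indicator of $C(\{i\},S_{ij})$, and $y_i'$ is the indicator of $C(\varnothing,\{i\})$.

The *conflict graph* $G$ has these variables as vertices, two of them being adjacent when their subcubes are disjoint. Thus, $x_{ij}$ and $x_{kl}$ are adjacent if and only if $k\in S_{ij}$ or $i\in S_{kl}$. The neighbors of $y_i'$ are the pairwise nonadjacent variables $x_{ij}$, $j\in J_0$. Unlike $G_8$, the graph $G$ does not depend on the costs.

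**Definition 2.** A sequence $(i_1,j_1),\dots,(i_s,j_s)$ in $I\times J_0$ is a *chain* if $\{i_1,\dots,i_{t-1}\}\subseteq S_{i_tj_t}$ for every $t$. The corresponding *chain inequality* is
$$\sum_{t=1}^s x_{i_tj_t}\le1. \tag{8}$$

Every chain is a clique of $G$. Let $Q$ be the polytope defined by (2), (3), and (8). Let $Q^*$ be defined by (2), (3), and all clique inequalities of $G$. Then $P_c\subseteq Q^*\subseteq Q$.

For $F\subseteq I$, denote by $LB_9(F)$ the minimum of the objective in (1) over the points of $Q$ with $y_i\in\{0,1\}$ for all $i\in F$. Define $LB_{10}(F)$ in the same way from $Q^*$. We omit the argument when $F=\varnothing$.

The known inequalities follow from (2) and (8).

- To obtain (5), and hence (4), start with $(i,0)$. Then list $U_s,U_{s-1},\dots,U_1$, taking $U_t$ with client $j_t$ and in that client's order.
- To obtain (6), list all facilities with client $j_2$ in its order, replace $(i,j_2)$ by $(i,j_1)$, and subtract (2).
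- To obtain (7), list $I\setminus T_{ij_1}$ with client $j_2$ and then $T_{ij_1}$ with client $j_1$, each set in its client's order.

Consequently, $\max\{LB_4,LB_6\}\le LB_9$. Moreover, $G_8$ is a subgraph of $G$, so $LB_8\le LB_{10}$.

## 3. EXACTNESS OF THE CHAIN BOUND

### 3.1. Families of Subcubes

Consider a finite family of subcubes on $X$, with repetitions allowed. We call it *totally balanced* if every nonempty $X'\subseteq X$ has an element $v$ with the following property: the intersections with $X'$ of the supports containing $v$ are totally ordered by inclusion. Such a $v$ is a *nest point*.

**Lemma 2.** *Let the members of a totally balanced family have nonnegative integer weights, and let $N$ be a positive integer. Suppose that every subfamily of pairwise disjoint members has total weight at most $N$. Then there are sets $Y_1,\dots,Y_N\subseteq X$ such that every member of weight $w$ contains $Y_k$ for at least $w$ indices $k$.*

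**Proof.** We use induction on $|X|$. For $X=\varnothing$, take all $Y_k=\varnothing$. Otherwise, let $v$ be a nest point of $X$.

1. Every member whose support contains $v$ has one of the forms
$$A^0=A,\qquad A^1=\{Y\cup\{v\}:Y\in A\},$$
where $A$ is a subcube on $X\setminus\{v\}$. Let $\mathcal L$ be the set of all these subcubes $A$. Their supports are totally ordered, so any two of them are nested or disjoint.

   For $A\in\mathcal L$ and $\varepsilon\in\{0,1\}$, let $W_\varepsilon(A)$ be the largest total weight of pairwise disjoint members of the form $B^\varepsilon$ with $B\in\mathcal L$ and $B\subseteq A$.

2. Form a new family on $X\setminus\{v\}$. It consists of the members whose supports avoid $v$, with their old weights, and of the subcubes $A\in\mathcal L$, with weights $W_0(A)+W_1(A)$. Its supports are obtained from the old ones by deleting $v$, so it is totally balanced.

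   Take pairwise disjoint members of the new family. Replace each of those that comes from $\mathcal L$, say $A$, by the old members attaining $W_0(A)$ and $W_1(A)$. These old members are pairwise disjoint and lie in $A^0\cup A^1$. We obtain a pairwise disjoint subfamily of the old family with the same weight, so this weight is at most $N$.

   By induction, there are $Y_1,\dots,Y_N\subseteq X\setminus\{v\}$ meeting the requirements of the new family.

3. We now give labels 0 and 1 to some of the indices $k$. Process $\mathcal L$ in order of nondecreasing cardinality. Immediately after $A$ is processed, exactly $W_\varepsilon(A)$ indices with $Y_k\in A$ are to have label $\varepsilon$, for $\varepsilon=0,1$.

   Let $B_1,\dots,B_r$ be the maximal elements of $\mathcal L$ properly contained in $A$. They are pairwise disjoint. When $A$ is reached, the number of indices with $Y_k\in A$ and label $\varepsilon$ is
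$$\sum_{t=1}^r W_\varepsilon(B_t)\le W_\varepsilon(A).$$
At least $W_0(A)+W_1(A)$ indices satisfy $Y_k\in A$. Hence there are enough unlabeled ones to reach both required numbers.

Finally, add $v$ to each $Y_k$ with label 1. A member $A^\varepsilon$ now contains at least $W_\varepsilon(A)$ of the sets, and this number is not less than its weight. Members whose supports avoid $v$ are unaffected. ∎

**Lemma 3.** *Let $K\subseteq I$ contain no critical triple, and let the variables $x_{i,j(i)}$, $i\in K$, form a clique of $G$. Then the pairs $(i,j(i))$ can be ordered into a chain.*

**Proof.** We may assume $K\neq\varnothing$. Put $P_i=(S_{i,j(i)}\cup\{i\})\cap K$, and let $v$ be the last element of $K$ for some client.

For every $i\in K$, adjacency gives $i\in P_v$ or $v\in P_i$. Thus, the sets $P_k$ that contain $v$ cover $K$. By Lemma 1, they are totally ordered; a singleton $\{v\}$ arising from $j(v)=0$ does not affect this. The largest of them, say $P_k$, therefore equals $K$. Put $(k,j(k))$ last and apply induction to $K\setminus\{k\}$. ∎

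### 3.2. The Criterion

**Theorem 1.** *For any profile of strict rankings and any $F\subseteq I$, the following statements are equivalent:*

(a) *$F$ meets every critical triple;*

(b) *every point of $Q$ with $y_i\in\{0,1\}$ for all $i\in F$ belongs to $P_c$;*

(c) *$LB_9(F)=\mathrm{Opt}$ for all nonnegative costs.*

**Proof.** (a) ⇒ (b). Fixing the values $y_i$, $i\in F$, cuts a rational polytope out of $Q$. It therefore suffices to consider a rational point $(x,y)$. Let $N$ be a common denominator of its coordinates, and put
$$X=I\setminus F,\qquad O=\{i\in F:y_i=1\}.$$

Suppose that $x_{ij}>0$, where $j\in J_0$. Then $i\in X\cup O$ by (3). Also, $S_{ij}\cap O=\varnothing$, because $y_k+x_{ij}\le1$ is a chain inequality for $k\in S_{ij}$. Hence, for $Y\subseteq X$, the set $Y\cup O$ lies in the subcube of $x_{ij}$ exactly when
$$Y\in C(\{i\}\cap X,\ S_{ij}\cap X).$$

Consider the family of these subcubes on $X$, with weights $Nx_{ij}$. Add to it the subcubes $C(\varnothing,\{i\})$, $i\in X$, with weights $Ny_i'$. Each support is empty, a singleton, or the intersection of a prefix with $X$. Since $X$ contains no critical triple, the family is totally balanced by Lemma 1.

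Take pairwise disjoint members of this family. Those that come from variables $x_{ij}$ with $i\in X$ form a clique of $G$, and hence a chain by Lemma 3. Every other member contains the empty set, so there is at most one of them. If there is none, the total weight is at most $N$ by (8). Otherwise, there are two cases.

(i) The extra member comes from $x_{ij}$ with $i\in O$. By disjointness, all facilities of the chain lie in $S_{ij}$. Then $(i,j)$ can be appended to the chain, and (8) applies again.

(ii) The extra member comes from $y_i'$. Then the chain is empty or consists of one pair $(i,j)$, and the total weight is at most $N$ by (3).

Lemma 2 now gives sets $Y_1,\dots,Y_N\subseteq X$. Consider the sets $Y_k\cup O$. For a fixed $j\in J$, the subcubes of the variables $x_{ij}$ are pairwise disjoint. Each contains at least $Nx_{ij}$ of these sets, and $\sum_iNx_{ij}=N$. So each contains exactly $Nx_{ij}$ of them, and every set $Y_k\cup O$ is nonempty.

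The same count for the pair $y_i,y_i'$ shows that each $i\in X$ belongs to exactly $Ny_i$ of the sets. For $i\in F$, this holds by construction. Thus, $(x,y)$ is the average of $N$ feasible integer points.

(b) ⇒ (c). The feasible set defining $LB_9(F)$ lies in $P_c$ and contains all its vertices.

(c) ⇒ (a). We adapt the usual half-integral example for simple plant location. Let $R$ be a critical triple disjoint from $F$. Define a point by
$$\begin{gathered} y_i=\tfrac12\quad (i\in R),\\ x_{ij}=\tfrac12\quad\text{if $i$ is first or second in $R$ for } j\in J,\end{gathered} \tag{9}$$
with all other coordinates zero. A chain contains at most two positive terms, since the facility of a third one would be last in $R$ for its client. Hence the point lies in $Q$.

Put $f_i=1$ on $R$ and $f_i=2$ elsewhere. Put $c_{ij}=0$ where $x_{ij}>0$ and $c_{ij}=2$ elsewhere. The point (9) costs $3/2$.

Opening two or more facilities, or any facility outside $R$, costs at least 2. If a single facility of $R$ is opened, some client ranks it last in $R$ and is served at cost 2. Therefore, $LB_9(F)\le3/2<2\le\mathrm{Opt}$. ∎

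**Corollary 1.** *The equality $P_c=Q$ holds if and only if the profile is Arrow single-peaked. For such a profile, the graph $G$ is perfect.*

**Proof.** The first statement is Theorem 1 with $F=\varnothing$.

For the second, the subcubes of all vertices of $G$ form a totally balanced family by Lemma 1. Give weight 1 to the vertices of a nonempty induced subgraph and weight 0 to the others. Let $N$ be the clique number of the subgraph, and apply Lemma 2. The vertices whose subcubes contain $Y_k$ form a stable set. These $N$ stable sets cover the subgraph. ∎

In particular, $G$ has no odd holes for these profiles, and no further cuts can improve the bound.

### 3.3. Finding Violated Inequalities

**Theorem 2.** *Suppose that some set $F$ meets every critical triple. Given a nonnegative point $(x,y)$, a chain maximizing the left-hand side of (8) can be found in $O(2^{|F|}m^3n)$ arithmetic and set operations.*

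**Proof.** Let $\Phi(A)$ be the maximum over the chains whose facilities lie in $A$. Distinguishing the last pair of the chain gives
$$\Phi(\varnothing)=0,\qquad \Phi(A)=\max_{i\in A,\ j\in J_0}\{x_{ij}+\Phi(A\cap S_{ij})\}.$$
The computation of $\Phi(I)$ visits only $I$ and intersections of sets $S_{ij}$.

If such an intersection contains $a$ and $b$ but not $c$, then so does one of the sets $S_{ij}$. Then $c$ is last in $\{a,b,c\}$ for some client. Hence the visited sets cannot cut out all three pairs of a triple in $I\setminus F$.

By Sauer's lemma [18], a family of subsets of a set of at most $m$ elements that shatters no triple has at most $1+m+\binom m2$ members. So at most $2^{|F|}\bigl(1+m+\binom m2\bigr)$ sets are visited. Each requires $O(mn)$ operations. ∎

By the equivalence of separation and optimization [19], $LB_9$ can be computed in polynomial time when $|F|$ is bounded. By Theorem 1, branching on the variables $y_i$, $i\in F$, then solves the problem with at most $2^{|F|}$ leaves. The union of a maximal collection of disjoint critical triples is a suitable set $F$, at most three times larger than the smallest one.

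### 3.4. Comparison with the Known Bounds

**Example 1.** The bound $LB_8$ can have a gap on a single-peaked profile. Take $f=0$, the axis $1,\dots,6$, and the following four clients. All service costs not listed are zero.

| Client | Ranking, best first | Facilities of cost 1 | Positive values of $x$ |
|---|---|---|---|
| $\alpha$ | 2, 3, 4, 5, 1, 6 | 1, 6 | $x_{2\alpha}=2/3,\ x_{5\alpha}=1/3$ |
| $\beta$ | 3, 4, 2, 1, 5, 6 | 1, 2, 5, 6 | $x_{3\beta}=x_{4\beta}=x_{1\beta}=1/3$ |
| $\gamma$ | 2, 3, 4, 1, 5, 6 | 2, 3, 4 | $x_{2\gamma}=2/3,\ x_{1\gamma}=1/3$ |
| $\delta$ | 5, 4, 3, 6, 2, 1 | 3, 4, 5 | $x_{5\delta}=2/3,\ x_{6\delta}=1/3$ |

If $Y$ meets $\{3,4\}$, then $\gamma$ and $\delta$ cost 1 each. Otherwise, $\beta$ costs 1. In that case $\gamma$ costs 1 if $2\in Y$, $\delta$ costs 1 if $5\in Y$, and $\alpha$ costs 1 if neither facility is open. The set $Y=\{1\}$ costs 2, so $\mathrm{Opt}=2$.

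The point in the table, with $y=\frac13(1,2,1,1,2,1)$, costs $5/3$ and satisfies (2) and (3). The instances of (6) with a positive left-hand side and distinct clients amount to
$$x_{2\alpha}=x_{2\gamma},\qquad x_{1\beta}=x_{1\gamma},\qquad x_{5\alpha}\le x_{5\delta},$$
and all of them hold.

Cliques containing a variable $y_i'$ are satisfied by (3). Consider cliques of $G$ formed by positive variables $x_{ij}$, $j\in J_0$. The neighbors of a variable of value $2/3$ have value $1/3$ and are pairwise nonadjacent. So a violated clique has at least four variables, each of value $1/3$.

Positive variables of facility 1 are not adjacent to those of facilities 5 and 6. A violated clique therefore uses facilities $3,4,5,6$. The edge between facilities 3 and 4 forces it to contain $x_{4\beta}$, and the edge between 4 and 5 forces it to contain $x_{5\alpha}$.

These two variables are not adjacent in $G_8$. The costs of $\alpha$ and $\beta$ never decrease along their rankings, so they do not occur together in (7). They could occur together in (5) with $s=2$ only if $\alpha$ ranked a facility between 4 and 5, or if $\beta$ preferred 5 to 4. Neither is the case. Thus,
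$$LB_8\le 5/3<2=LB_9=\mathrm{Opt}.$$

**Example 2.** Inequalities involving all clients at once may be indispensable. Let $n\ge2$, and let the facilities be $p_0,\dots,p_n,o_1,\dots,o_n$. Place them at the leaves of a star whose edge lengths increase in this order. Client $j$ is located at $o_j$ and ranks the facilities by distance, so its ranking begins with $o_j,p_0,\dots,p_n$. Put
$$y_{p_t}=x_{p_jj}=1/n,\qquad y_{o_j}=x_{o_jj}=1-1/n$$
for all $t$ and $j$, with the other coordinates zero. This point violates the chain inequality $y_{p_0}+\sum_jx_{p_jj}\le1$.

Now delete any client $l$. The remaining coordinates are the average of the $n$ solutions $Y_j=\{p_j\}\cup\{o_k:k\ne j\}$, with $p_0$ added to $Y_l$. Hence the point satisfies every valid inequality that involves fewer than $n$ clients.

## 4. CLIQUE INEQUALITIES AND NETWORKS

We now examine whether cliques other than chains enlarge the class of exact cases.

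A *domain* $\mathcal D$ is a set of admissible rankings of $I$. Its critical triples are defined as for a profile. Call a triple $\{a,b,c\}$ *cyclic* if the restrictions of the rankings in $\mathcal D$ to it are exactly
$$a\succ b\succ c,\qquad b\succ c\succ a,\qquad c\succ a\succ b. \tag{10}$$

A domain is *connected* if any two of its rankings are linked within it by transpositions of adjacent elements. A connected domain has no cyclic triple, because no two of the orders (10) differ by a transposition.

**Theorem 3.** *Let $F\subseteq I$, and suppose that no cyclic triple of $\mathcal D$ is disjoint from $F$; for example, let $\mathcal D$ be connected. Then $LB_{10}(F)=\mathrm{Opt}$ for all instances with rankings from $\mathcal D$ if and only if $F$ meets every critical triple of $\mathcal D$. If this condition fails, a gap occurs with three clients.*

**Proof.** Sufficiency follows from Theorem 1.

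Let $R$ be a critical triple disjoint from $F$. Choose three rankings with distinct last elements in $R$. If their restrictions have the form (10), then $\mathcal D$ has a fourth restriction to $R$, since $R$ is not cyclic. Substitute it for the chosen one with the same last element. We obtain three clients for which $R$ is critical and whose restrictions do not have the form (10).

Consider the point (9) for these clients. Cliques containing some $y_i'$ are satisfied by (3). Any other violated clique contains a triangle of variables of value $1/2$, one for each facility of $R$.

For each such variable $x_{ij}$, the set $S_{ij}\cap R$ has at most one element. These three sets can supply all three edges of the triangle only if, after renaming, the variables of $b,c,a$ have the sets $\{a\},\{b\},\{c\}$, respectively. Their clients would then have the restrictions (10), which is excluded.

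So the point lies in $Q^*$. The costs used in Theorem 1 give $LB_{10}(F)\le3/2<\mathrm{Opt}$. ∎

The assumption on cyclic triples cannot be dropped. Let $I=\{a,b,c\}$, and let clients $1,2,3$ have the rankings (10) in that order. Given a point of $Q^*$, assign weight $x_{c1}$ to $\{c\}$ and weight $x_{b1}-x_{b3}$ to $\{b,c\}$. Treat the other singletons and pairs by cyclic symmetry, and assign weight $1-x_{b1}-x_{c2}-x_{a3}$ to $I$.

These weights sum to 1. They are nonnegative by (6) and by the clique $\{x_{b1},x_{c2},x_{a3}\}$. They reproduce the second and third choices of every client, and hence also the first. They reproduce $y$ as well, because (2)–(4) give $y_a=x_{a1}$, $y_b=x_{b2}$, and $y_c=x_{c3}$. Thus, $Q^*=P_c$. Clients with equal rankings are identified by (6), so the bound is exact on every instance from this domain.

Finally, let facilities and clients be points of a connected network with positive edge lengths. Clients rank the facilities by the distance $d$, breaking ties by one common order. The costs need not be related to the distances.

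**Corollary 2.** *If the network is a tree, then $P_c=Q$ for every placement of facilities and clients. Otherwise, there are a placement of three facilities and three clients, and costs, for which $LB_{10}<\mathrm{Opt}$.*

**Proof.** In a tree, let $o$ be the median of three facilities $a,b,c$. Suppose that a client located at $o$ would rank $a$ first among them.

For any point $q$, the path from $q$ to $o$ overlaps at most one of the paths from $o$ to $a,b,c$ in more than the point $o$. Hence, for some $k\in\{b,c\}$,
$$d(q,k)=d(q,o)+d(o,k)\ge d(q,o)+d(o,a)\ge d(q,a).$$
Equality of the two ends implies $d(o,k)=d(o,a)$, in which case the common order favors $a$. So $a$ is never last, and Corollary 1 applies.

If the network is not a tree, take a shortest cycle and scale its length to 12. Distances between its points are attained along it, since otherwise there would be a shorter cycle. Put $a,b,c$ at positions $0,4,8$ and clients at positions $1,11,5$. Their rankings are
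$$a\succ b\succ c,\qquad a\succ c\succ b,\qquad b\succ c\succ a.$$
The triple is critical and not cyclic, so Theorem 3 applies. ∎

## CONCLUSIONS

The new bounds extend the hierarchy of [4] as follows:
$$\max\{LB_4,LB_6\}\le LB_9\le LB_{10}\le\mathrm{Opt},\qquad LB_8\le LB_{10}.$$
The equality $LB_9=\mathrm{Opt}$ holds for all costs precisely for Arrow single-peaked profiles, and $LB_8$ can be strictly smaller on them. For an arbitrary profile, the least number of opening variables that must stay integer in the chain formulation equals the least size of a set meeting all critical triples.

For the chain inequalities, this answer is complete. For the family of all cliques with no integer variables, one case is left undecided: domains that have critical triples, all of which are cyclic. The results also assume that the number of open facilities is not prescribed. It would be of interest to find which additional inequalities the $p$-median version requires.
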